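# Convergence of the GADI framework with shifts of small discrepancy, and thresholds for shift cycles in Hermitian splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Su, and Zhang proved that the general alternating-direction implicit (GADI) framework for $(M+N)x=b$ converges for every fixed shift $\alpha>0$ and every $\omega\in[0,2)$, if $M$ is positive definite and $N$ is positive semidefinite. We extend this theorem to shifts that oscillate with nondecaying amplitude, without assuming $MN=NM$. The iteration converges linearly whenever the discrepancy of the shifts is at most $\omega/(16\max\{1,\tau\})$, where $\tau$ measures the nonsymmetry of the splitting. For Hermitian semidefinite splittings $\tau=0$, and this bound is optimal up to an absolute factor. For these splittings we also find sharp thresholds. If $\omega\le1$, alternating two shifts converges on every problem if and only if $(2-\omega)|\alpha_0-\alpha_1|\le2\omega\sqrt{\alpha_0\alpha_1}$. For the Douglas–Rachford scheme the critical ratio is $3+2\sqrt2$. For cycles of any fixed length we give a Fourier criterion that is asymptotically exact as $\omega\to0$. Finally, every nonconstant cycle diverges for the Hermitian and skew-Hermitian splitting of some positive definite matrix, so some dependence on $\tau$ is necessary.

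## 1. Introduction

Many discretized differential equations lead to a large sparse linear system

$$Ax=b,\qquad A=M+N\in\mathbb C^{n\times n},\tag{1.1}$$

where $A$ is nonsingular and shifted systems with $M$ or $N$ are cheap to solve. Alternating-direction implicit (ADI) methods solve these two systems in turn. This paper studies how much the shift may vary from step to step before convergence is lost.

### 1.1. Background

The classical ADI schemes are those of Peaceman and Rachford [17] and of Douglas and Rachford [6]. Bai, Golub, and Ng [3] applied the first to the Hermitian and skew-Hermitian (HS) parts of $A$. The GADI framework of Jiang, Su, and Zhang [8] contains all three through a shift $\alpha$ and a relaxation parameter $\omega$. Their main result [8, Theorem 2.3] gives convergence for all fixed $\alpha>0$ and $\omega\in[0,2)$, when $M$ is positive definite and $N$ is skew-Hermitian or positive semidefinite.

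For a fixed shift the theory is well developed. Convergence follows from the contractivity of Cayley transforms [9, 10, 7], and tight contraction factors are known for several operator classes [14, 19].

For variable shifts, the classical theory assumes $MN=NM$ [5]. Without commutativity a Peaceman–Rachford cycle can diverge, as an example of Price and Varga shows; see [22, Chapter 17]. The positive results of Pearcy [18], Widlund [21], and Alefeld [1] tie the shifts to the matrices or restrict the operators.

Problem-independent conditions come from monotone operator theory. Lorenz and Tran-Dinh [11, Theorem 3.1] treat step sizes with summable increments and a positive limit. The framework of Atenas, Bauschke, Dao, and Tam [2] also uses convergent step sizes. Nilsson, Åkerman, and Giselsson [15] and Santamaria [20] show that subdifferential structure permits different step sizes in the two half-steps, but these stay fixed during the iteration.

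### 1.2. Challenges

The first challenge is that the norm in which one step contracts depends on the shift. Each change of shift costs a factor in the usual estimate. If the changes do not decay, this cost exceeds the gain per step on ill-conditioned problems.

The second challenge is to decide which cycles of shifts converge unconditionally, that is, in every dimension and for every condition number. This requires a convergence proof and counterexamples that meet at the same threshold.

### 1.3. Contribution

- Theorem 2.5 extends the convergence statement of [8, Theorem 2.3] to shift sequences of small discrepancy, with a linear rate. When $\omega>0$, it admits nonconvergent sequences for every splitting covered in [8]. For Hermitian semidefinite splittings the condition does not involve the matrices.
- For Hermitian semidefinite splittings, Theorem 3.3 determines exactly the unconditionally convergent two-shift cycles when $0\le\omega\le1$. Theorem 3.4 finds the threshold for every fixed cycle length, to first order as $\omega\to0$.
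- Theorem 3.5 shows that our discrepancy bound has the right order in $\omega$. It also shows that no nonconstant cycle converges unconditionally if $\omega=0$, or if all HS splittings are allowed.

These results enlarge the set of parameters with guaranteed convergence. We do not claim that variable shifts beat the best fixed shift.

### 1.4. Organization and Notations

Section 2 proves the convergence theorem. Section 3 treats cycles, Section 4 gives two examples, and Section 5 concludes. Longer computations are in Appendix A.

We write $\langle x,y\rangle=\operatorname{Re}x^*y$ and $\mathcal H(X)=(X+X^*)/2$. A matrix $X$, not necessarily Hermitian, is called positive (semi)definite if $\mathcal H(X)>0$ ($\mathcal H(X)\ge0$). We put

$$X[x]=\langle x,Xx\rangle,\qquad \{x,y\}_X=\langle x,Xy\rangle-\langle Xx,y\rangle .$$

The norm $\|\cdot\|$ is Euclidean, $\|x\|_G=\|Gx\|$, and $\|X\|_G=\|GXG^{-1}\|$. The spectral radius is $\rho$. Throughout, $\omega\in[0,2)$ and $\theta=2-\omega$.

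## 2. Algorithm framework

### 2.1. GADI framework with variable shifts

Let $M$ and $N$ be positive semidefinite. Given $x^{(0)}$ and shifts $\alpha_k>0$, the iteration is

$$\begin{cases}(\alpha_kI+M)x^{(k+\frac12)}=(\alpha_kI-N)x^{(k)}+b,\\[2pt] (\alpha_kI+N)x^{(k+1)}=(N-(1-\omega)\alpha_kI)x^{(k)}+(2-\omega)\alpha_kx^{(k+\frac12)}.\end{cases}\tag{2.1}$$

Constant shifts give the framework of [8]. The values $\omega=0$ and $\omega=1$ give the Peaceman–Rachford and Douglas–Rachford schemes. The error $u_k=x^{(k)}-A^{-1}b$ satisfies $u_{k+1}=T_{\alpha_k}u_k$, where

$$T_\alpha=I-\theta\alpha(\alpha I+N)^{-1}(\alpha I+M)^{-1}A.\tag{2.2}$$

We measure both the shifts and the splitting relative to a reference shift $\alpha>0$.

**Definition 2.1.** Let $s_k=\frac12(\alpha_k/\alpha-\alpha/\alpha_k)$. The *discrepancy* of the shifts is

$$\nu=\max\Big\{\sup_k|s_k|,\ \ \theta\sup_{j\le m}\Big|\sum_{k=j}^ms_k\Big|\Big\}.$$

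Deviations of opposite sign cancel in this sum. Every periodic sequence has finite discrepancy for the reference value $\alpha=(\sum\alpha_k/\sum\alpha_k^{-1})^{1/2}$, with sums over one period.

**Definition 2.2.** A positive semidefinite $X$ is *$\tau$-sectorial* if $|\operatorname{Im}x^*Xx|\le\tau X[x]$ for all $x$. The splitting has *type $\tau$ at $\alpha$* if $M$ is $\tau$-sectorial and at least one of the following holds:

- (S1) $N$ is $\tau$-sectorial;
- (S2) $\|N^*x\|^2\le\alpha\tau^2M[x]$ for all $x$.

If $M$ and $N$ are Hermitian, the splitting has type $0$. If $M$ is positive definite, it is $\tau$-sectorial and satisfies (S2) for large $\tau$. Hence every splitting in [8, Theorem 2.3] has finite type.

For a $\tau$-sectorial $X$ we have

$$|\{x,y\}_X|\le2\tau\sqrt{X[x]\,X[y]}.\tag{2.3}$$

To see this, write $X=H+iG$ with $H,G$ Hermitian. Then apply the Cauchy–Schwarz inequality to the two semidefinite terms of $2G=(\tau H+G)-(\tau H-G)$.

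### 2.2. Convergence analysis

Dividing $M$, $N$, $b$, and all shifts by $\alpha$ preserves the iterates, the type, and the discrepancy. We therefore take $\alpha=1$ in the proofs.

Consider one step with shift $a$. Let $u$, $y$, and $u'$ be the errors before the step, after the first half-step, and after the step. Put

$$v=Nu,\qquad w=My,\qquad d=y-u,\qquad p=(u'-u)/\theta,\qquad q=Np.$$

Then (2.1) reads

$$w=-v-ad,\qquad ad=ap+q.\tag{2.4}$$

We compare this with the half-step at the reference shift. Define

$$\bar y=(I+M)^{-1}(u-v),\qquad \bar d=\bar y-u,\qquad \hat y=(I+M)^{-1}(p-q),$$

and two quadratic forms that do not depend on $a$:

$$V(u)=\|u+v\|^2,\qquad \mathcal E(u)=\langle v-u,\bar d\rangle.$$

For Hermitian $M$ and $N$, the form $\mathcal E$ is twice the Douglas–Rachford envelope of Patrinos, Stella, and Bemporad [16]. Finally, let

$$s=\tfrac12(a-a^{-1}),\qquad\kappa=\max\{a,a^{-1}\},\qquad\delta=a\|d\|^2.$$

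**Lemma 2.3.** *Let $M$ and $N$ be positive semidefinite.*

*(i) With equality when $a=1$,*

$$\begin{aligned}\frac{V(u')-V(u)}\theta\le{}&2s\,\mathcal E(u)+2s\big(\{u,p\}_N+\{\bar y,y\}_M\big)+|s|(\theta+2\kappa-2)\delta\\&-2M[y]-2N[u]-\omega\delta.\end{aligned}$$

*(ii)* $\ \theta^{-1}|\mathcal E(u')-\mathcal E(u)|\le(3\kappa-1)\delta+|\{u,p\}_N|+|\{\bar y,\hat y\}_M|$.

*(iii) We have $|\mathcal E(u)|\le V(u)$, $\ 4N[p]\le\delta$, and $4M[y-\bar y]\le s^2\delta$. Each of $\|p\|^2$, $\|\bar d\|^2$, $\|\bar d\|\|q\|$, and $4M[\hat y]$ is at most $\kappa\delta$.*

*Proof.* See Appendix A.1. ∎

The next lemma is the known fixed-shift result [9, 7, 8] in the form we need.

**Lemma 2.4.** *Let $M$ and $N$ be positive semidefinite and $A$ nonsingular. If $\omega>0$ or $M$ is positive definite, then $\varrho:=\|T_\alpha\|_{\alpha I+N}<1$.*

*Proof.* Lemma 2.3(i) with $a=1$ gives

$$V(u)-V(T_1u)=\theta\big(2M[\bar y]+2N[u]+\omega\|\bar d\|^2\big).\tag{2.5}$$

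It suffices to show that the right side is positive for $u\ne0$. If $\omega>0$, this holds because $\bar d=-(I+M)^{-1}Au\ne0$. If $M$ is positive definite, then either $M[\bar y]>0$ or $\bar y=0$. In the latter case $Nu=u$, so $N[u]>0$. ∎

We now state the main theorem.

**Theorem 2.5.** *Let $M$ and $N$ be positive semidefinite, let $A=M+N$ be nonsingular, and let $\omega\in[0,2)$. If $\omega=0$, assume also that $M$ is positive definite. Suppose that the splitting has type $\tau$ at $\alpha$ and that*

$$\nu\le\frac{\omega}{16\max\{1,\tau\}}.\tag{2.6}$$

*Then (2.1) converges to $A^{-1}b$ from every initial vector. With $\varrho=\|T_\alpha\|_{\alpha I+N}<1$,*

$$\|u_k\|_{\alpha I+N}^2\le\frac97\Big(\frac{7+\varrho^2}8\Big)^k\|u_0\|_{\alpha I+N}^2.\tag{2.7}$$

*Proof.* Let $\chi=\max\{1,\tau\}$. Since $\nu\le1/8$, every step has $\kappa=|s|+\sqrt{1+s^2}\le8/7$.

The term $2s\,\mathcal E(u)$ in Lemma 2.3(i) is not controlled by the negative terms. We remove it by a time-dependent correction, as in the classical method of averaging. Centering the partial sums of $s_k$ gives numbers $\Sigma_k$ with

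$$\Sigma_{k+1}-\Sigma_k=s_k,\qquad2\theta|\Sigma_k|\le\nu.$$

Set $W_k=V(u_k)-2\theta\Sigma_k\mathcal E(u_k)$. By Lemma 2.3(iii),

$$\tfrac78V(u_k)\le W_k\le\tfrac98V(u_k).\tag{2.8}$$

With $u=u_k$ and $u'=u_{k+1}$, we have

$$W_{k+1}-W_k=V(u')-V(u)-2\theta s_k\mathcal E(u)-2\theta\Sigma_{k+1}\big(\mathcal E(u')-\mathcal E(u)\big).$$

Both $|s_k|$ and $\theta|s_k|$ are at most $\nu$. Parts (i) and (ii) of Lemma 2.3 therefore give

$$\frac{W_{k+1}-W_k}\theta\le(5\kappa-2)\nu\delta+\mathcal R-2M[y]-2N[u]-\omega\delta,\tag{2.9}$$

where

$$\mathcal R=3\nu|\{u,p\}_N|+2\nu|\{\bar y,y\}_M|+\nu|\{\bar y,\hat y\}_M|.$$

We next estimate $\mathcal R$. Put $\mu_1=M[\bar y]$ and $\mu_2=N[u]$. By (2.3) and Lemma 2.3(iii),

$$|\{\bar y,y\}_M|=|\{\bar y,y-\bar y\}_M|\le\tau\nu\sqrt{\mu_1\delta},\qquad|\{\bar y,\hat y\}_M|\le\tau\sqrt{\kappa\mu_1\delta}.$$

Under (S1), the same argument gives $|\{u,p\}_N|\le\tau\sqrt{\mu_2\delta}$. Under (S2), we use $u=\bar y-\bar d$ to write

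$$\{u,p\}_N=2\langle N^*\bar y,p\rangle-2\langle\bar d,q\rangle-2\langle u,\mathcal H(N)p\rangle.$$

These three terms are bounded in modulus by $2\tau\sqrt{\kappa\mu_1\delta}$, $2\kappa\delta$, and $\sqrt{\mu_2\delta}$. So in both cases

$$\begin{aligned}\mathcal R&\le6\kappa\nu\delta+(7\sqrt\kappa+2\nu)\nu\chi\sqrt{\mu_1\delta}+3\nu\chi\sqrt{\mu_2\delta}\\&\le6\kappa\nu\delta+\mu_1+\mu_2+\tfrac{73}4\nu^2\chi^2\delta,\end{aligned}$$

where we used $7\sqrt\kappa+2\nu\le8$. Moreover,

$$\mu_1\le\tfrac43M[y]+4M[y-\bar y]\le\tfrac43M[y]+\nu^2\delta.$$

Substituting both estimates into (2.9) yields

$$\frac{W_{k+1}-W_k}\theta\le-\tfrac12\mu_1-\mu_2-\big(\omega-(11\kappa-2)\nu-20\nu^2\chi^2\big)\delta.$$

By (2.6), we have $(11\kappa-2)\nu\le\frac{74}{112}\omega\le\frac23\omega$ and $20\nu^2\chi^2\le\frac{20}{256}\omega^2\le\frac16\omega$. The expression in parentheses is thus at least $\omega/6$. Since $\|\bar d\|^2\le\frac87\delta$, we obtain

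$$W_{k+1}-W_k\le-\frac\theta7\big(2\mu_1+2\mu_2+\omega\|\bar d\|^2\big)\le-\frac{1-\varrho^2}7V(u_k)\le-\frac{1-\varrho^2}8W_k.$$

The last two inequalities use (2.5) and (2.8). Iterating and applying (2.8) again proves (2.7). ∎

**Remark 2.6.** Constant shifts have $\nu=0$, so Theorem 2.5 contains the convergence statement of [8, Theorem 2.3]. The shifts need not be periodic, and they may be chosen adaptively subject to (2.6).

**Remark 2.7.** Suppose that $\tilde\alpha_k$ satisfies (2.6) and $\alpha_k/\tilde\alpha_k\to1$. Then (2.1) still converges. Indeed, the proof gives uniformly equivalent norms $(V-2\theta\Sigma_k\mathcal E)^{1/2}$ between which $T_{\tilde\alpha_k}$ contracts by a fixed factor, and $T_{\alpha_k}-T_{\tilde\alpha_k}\to0$. In the setting of Theorem 2.5, this covers every sequence with a positive limit, as used in [11, 2].

## 3. Parameter selection

A *cycle* is an $\ell$-periodic sequence of shifts. Its iteration matrix over one period is $\mathcal P=T_{\alpha_{\ell-1}}\cdots T_{\alpha_0}$. We say that it *diverges* for a splitting if $\rho(\mathcal P)>1$.

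A *Hermitian splitting* is a pair of Hermitian positive semidefinite matrices with nonsingular sum. A cycle is *safe* if $\rho(\mathcal P)<1$ for every Hermitian splitting in every dimension. Multiplying all shifts by a positive constant does not affect safety.

### 3.1. Two tests for cycles

The first test proves safety by a frequency-domain multiplier, an idea from robust control [13]. For an $\ell$-periodic sequence, write $\hat\alpha_f=\frac1\ell\sum_{k=0}^{\ell-1}\alpha_ke^{-2\pi ifk/\ell}$. For $|\psi|\le\pi/\ell$ and $0\le j,m<\ell$, let

$$\psi_j=\psi+\frac{2\pi j}\ell,\quad z_j=e^{i\psi_j},\quad\Lambda=(\hat\alpha_{j-m})_{j,m},\quad D=\operatorname{diag}\Big(\frac{z_j-1}\theta\Big),\quad B=I+D.$$

The circulant matrix $\Lambda$ is Hermitian, with eigenvalues $\alpha_0,\dots,\alpha_{\ell-1}$.

**Lemma 3.1.** *Suppose that for every $|\psi|\le\pi/\ell$ there is $Q\in\mathbb C^{\ell\times\ell}$ such that $\mathcal H(Q)\ge0$ and*

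$$\begin{gathered}X:=\mathcal H(D^*\Lambda QB)\ge0,\qquad Y:=\mathcal H(D^*\Lambda^{-1}Q^*B)\ge0,\\ Z:=D^*\mathcal H(\Lambda Q\Lambda^{-1})D+B^*\mathcal H(Q)B>0.\end{gathered}$$

*Then the cycle is safe.*

*Proof.* The Hermitian splittings of a given dimension form a convex set. On this set $\rho(\mathcal P)$ is continuous, and it is less than one at $M=N=I$. It therefore suffices to exclude eigenvalues of modulus one.

Suppose that $\mathcal Pu_0=e^{i\ell\psi}u_0$. Then $e^{-ik\psi}u_k$ is $\ell$-periodic, so $u_k=\sum_jz_j^k\xi_j$. Let $\xi$, $\mathbf v$, $\mathbf y$, and $\mathbf w$ be the stacked coefficients in such expansions of $u_k$, $v_k$, $y_k$, and $w_k$. We let $\ell\times\ell$ matrices act on the index $j$. Multiplication by $\alpha_k^{\pm1}$ then acts as $\Lambda^{\pm1}$, and (2.4) becomes

$$\mathbf y=B\xi+\Lambda^{-1}D\mathbf v,\qquad-\mathbf w=\Lambda D\xi+B\mathbf v.$$

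Here $\mathbf v=(I\otimes N)\xi$ and $\mathbf w=(I\otimes M)\mathbf y$. Computing $\langle\mathbf w,Q\mathbf y\rangle$ in two ways gives

$$\mathbf y^*(\mathcal H(Q)\otimes M)\mathbf y+\xi^*\big(X\otimes I+Z\otimes N+Y\otimes N^2\big)\xi=0.$$

All four terms are nonnegative. Since $Z>0$, it follows that $Nu_k=0$ for all $k$. The iteration then reduces to

$$u_{k+1}=\big(I-\theta(\alpha_kI+M)^{-1}M\big)u_k.$$

This map strictly decreases the norm of every vector outside $\ker M$. As $\|u_\ell\|=\|u_0\|$, we get $Mu_0=0$. Hence $Au_0=0$ and $u_0=0$. ∎

For $\psi\ne0$ we have $B=\Gamma D$, where

$$\Gamma=\frac\omega2I-\frac{i\theta}2\operatorname{diag}(t_j),\qquad t_j=\cot\frac{\psi_j}2.$$

The conditions on $X$ and $Y$ are then equivalent to

$$\mathcal H(\Lambda Q\Gamma)\ge0,\qquad\mathcal H(\Lambda^{-1}Q^*\Gamma)\ge0.\tag{3.1}$$

The second test proves divergence. It is a variable-shift version of the familiar model of two lines meeting at an angle $\phi$; see [4]. Let

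$$J_\alpha=\begin{pmatrix}0&-1/\alpha\\\alpha&0\end{pmatrix},\qquad\hat T_\alpha=\frac\omega2I+\frac\theta2\big(\cos2\phi\,I+\sin2\phi\,J_\alpha\big),\qquad\hat{\mathcal P}=\hat T_{\alpha_{\ell-1}}\cdots\hat T_{\alpha_0}.$$

Note that $J_\alpha^2=-I$ and $\det\hat T_\alpha=r^2:=1-\theta\omega\sin^2\phi$.

**Lemma 3.2.** *Suppose that $\rho(\hat{\mathcal P})>1$ for some real $\phi$. Then the cycle diverges for some real symmetric positive definite $M,N$ of order two. It also diverges for the HS splitting of some positive definite $A\in\mathbb C^{2\times2}$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $(\cos\phi,\sin\phi)^T$, and let $M=L^{-1}\Pi+L(I-\Pi)$. Take $N=\operatorname{diag}(L^{-1},L)$ for the first claim and $N=\operatorname{diag}(0,iL)$ for the second. By (2.2),

$$\begin{aligned}(I+N)T_\alpha(I+N)^{-1}=I-{}&\theta\alpha(I+N)(\alpha I+N)^{-1}\\&\times\big[(I+N)^{-1}-(\alpha I+M)^{-1}(\alpha I-N)(I+N)^{-1}\big].\end{aligned}$$

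As $L\to\infty$, in both cases this tends to

$$I-\theta\operatorname{diag}(1,\alpha)\big[\operatorname{diag}(1,0)-\alpha^{-1}\Pi\operatorname{diag}(\alpha,-1)\big]=\hat T_\alpha.$$

The similarity does not depend on $\alpha$. Hence $\rho(\mathcal P)>1$ for large $L$. ∎

### 3.2. Cycles of two shifts

For two shifts and $\omega\le1$, the two tests meet exactly.

**Theorem 3.3.** *Let $\ell=2$ and $s=(\alpha_0-\alpha_1)/(2\sqrt{\alpha_0\alpha_1})$. If $0\le\omega\le1$, the cycle is safe if and only if*

$$|s|\le\frac\omega{2-\omega}.\tag{3.2}$$

*In particular, for $\omega=1$ it is safe if and only if the ratio of the larger shift to the smaller is at most $3+2\sqrt2$. If $1<\omega<2$, then $|s|\le1$ is sufficient and (3.2) is necessary.*

*Proof.* Scale so that $\alpha_0\alpha_1=1$, and let $c=\sqrt{1+s^2}$. Then $\alpha_k=c+(-1)^ks$.

*Sufficiency.* Assume that $|s|\le\min\{1,\omega/\theta\}$. For $|\psi|\le\pi/2$, put $\sigma=s\cos\psi$. In Lemma 3.1 we use

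$$\Lambda=\begin{pmatrix}c&s\\s&c\end{pmatrix},\qquad Q=I+\sigma\begin{pmatrix}s&c\\-c&-s\end{pmatrix}.$$

Direct multiplication gives

$$\Lambda Q=\begin{pmatrix}c&s+\sigma\\s-\sigma&c\end{pmatrix},\qquad\Lambda^{-1}Q^*=\begin{pmatrix}c&-s-\sigma\\-s+\sigma&c\end{pmatrix}.$$

For $\psi\ne0$ we have $t_0=\cot(\psi/2)$ and $t_1=-\tan(\psi/2)$. Both matrices in (3.1) therefore have diagonal entries $c\omega/2$. Their upper right entries are $\pm\frac s2(\omega+i\theta\sin\psi)$. Their common determinant is

$$\tfrac14\big(\omega^2-\theta^2s^2\sin^2\psi\big)\ge0.$$

Thus $X,Y\ge0$, and by continuity this also holds at $\psi=0$. Next,

$$\mathcal H(Q)=\operatorname{diag}(1+s\sigma,1-s\sigma),\qquad\mathcal H(\Lambda Q\Lambda^{-1})=\operatorname{diag}(1-s\sigma,1+s\sigma),$$

with $0\le s\sigma\le1$. If $s\sigma<1$, both matrices are positive definite, and $Z>0$ because $B-D=I$. If $s\sigma=1$, then $\psi=0$ and $Z=\operatorname{diag}(2,8/\theta^2)>0$. Lemma 3.1 applies.

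*Necessity.* Since $\operatorname{tr}(J_{\alpha_1}J_{\alpha_0})=2-4c^2$, we have

$$\det(I+\hat{\mathcal P})=(1+r^2)^2-4c^2\theta^2\sin^2\phi\cos^2\phi.$$

Also $1+r^2=2\cos^2\phi+\frac12(\theta^2+\omega^2)\sin^2\phi$. Choose $\tan^2\phi=4/(\theta^2+\omega^2)$, so that these two summands are equal. Then

$$\det(I+\hat{\mathcal P})=4\sin^2\phi\cos^2\phi\,(\omega^2-\theta^2s^2).$$

If (3.2) fails, this is negative. Hence $\hat{\mathcal P}$ has a real eigenvalue below $-1$, and Lemma 3.2 applies. ∎

### 3.3. Cycles of arbitrary length

For small $\omega$, each Fourier mode of the cycle has its own threshold. The mechanism is parametric resonance, as for Hill's equation [12].

**Theorem 3.4.** *Fix $\ell\ge2$ and a real $\ell$-periodic sequence $\eta$. Let $\alpha_k=\alpha e^{\omega\eta_k}$ and*

$$\Phi(\eta)=2\max_{1\le f\le\ell-1}|\hat\eta_f|\cot\frac{\pi f}{2\ell}.$$

*There is $\omega_0>0$, depending only on $\ell$ and $\eta$, such that for $0<\omega<\omega_0$:*

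*(i) if $\Phi(\eta)<1$, the cycle is safe;*

*(ii) if $\Phi(\eta)>1$, the cycle diverges for some real symmetric positive definite $M,N$ of order two.*

*Proof.* See Appendix A.2. ∎

### 3.4. Limits of the convergence theorem

**Theorem 3.5.**

*(i) Let $0<\omega<2$ and $\nu>\pi^2\omega/8$. Some cycle of discrepancy $\nu$ diverges for some real symmetric positive definite $M,N$ of order two.*

*(ii) Let $\omega=0$. Every nonconstant cycle diverges for some real symmetric positive definite $M,N$ of order two.*

*(iii) Let $0\le\omega<2$. Every nonconstant cycle diverges for the splitting $M=\mathcal H(A)$, $N=A-\mathcal H(A)$ of some positive definite $A\in\mathbb C^{2\times2}$.*

*Proof.* See Appendix A.3. ∎

**Remark 3.6.** By (i), the constant $1/16$ in (2.6) cannot be replaced by a number above $\pi^2/8$, even when $\tau=0$. By (ii), the right side of (2.6) must vanish at $\omega=0$. By (iii), it cannot be replaced by a positive bound independent of $\tau$.

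## 4. Examples

We verify the hypotheses analytically for two standard problems. The inner systems are assumed to be solved exactly.

### 4.1. Three-dimensional convection-diffusion equation

The test problem of [8, Section 4.1] is the centered discretization of $-\Delta u+u_{x_1}+u_{x_2}+u_{x_3}$ on the unit cube, with Dirichlet conditions and mesh size $h$. After multiplication by $h^2$, its HS splitting is

$$M=L_1+L_2+L_3,\qquad N=\tfrac h2(G_1+G_2+G_3).$$

Here $L_j$ and $G_j$ act in direction $j$ as $\operatorname{Tridiag}(-1,2,-1)$ and $\operatorname{Tridiag}(-1,0,1)$. A centered difference is the sum of two one-sided differences, so $\|G_jx\|^2\le4L_j[x]$. Hence

$$\|N^*x\|^2\le\tfrac34h^2\sum_j\|G_jx\|^2\le3h^2M[x].$$

The splitting therefore has type $1$ at every $\alpha\ge3h^2$. This range contains the whole spectral interval of $M$, because $\lambda_{\min}(M)=12\sin^2(\pi h/2)\ge12h^2$.

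For these $\alpha$, condition (2.6) is $\nu\le\omega/16$ on every mesh. For example, let $\omega=1.9$ and repeat ten steps with $\frac98\alpha$ followed by ten steps with $\frac89\alpha$. Then $\nu=17/144<\omega/16$, so the iteration converges.

### 4.2. Two-dimensional diffusion equation

Consider the five-point discretization of $-(a_1u_{x_1})_{x_1}-(a_2u_{x_2})_{x_2}$, with positive coefficients and Dirichlet conditions on a finite grid domain. Splitting by direction gives symmetric positive definite $M$ and $N$, which in general do not commute. By Theorem 3.3, the Douglas–Rachford scheme converges with any two alternating shifts of ratio at most $3+2\sqrt2$. This holds whatever the domain, the mesh size, and the contrast of the coefficients.

## 5. Conclusions

For $\omega>0$, the convergence theorem of the GADI framework remains valid for persistently oscillating shifts that satisfy (2.6). For Hermitian splittings this condition is independent of the problem and has the optimal order in $\omega$. For the same class we found the exact threshold for two shifts when $\omega\le1$, and the first-order threshold for each fixed cycle length as $\omega\to0$.

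Three questions remain open: the best constant and the best dependence on $\tau$ in (2.6), the exact two-shift threshold for $\omega>1$, and an exact explicit criterion for longer cycles at fixed $\omega>0$.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.3

*Part (iii).* Let $\beta=\max\{a,1\}$. Then

$$\beta^2\|d\|^2=\kappa\delta,\qquad\beta|a-1|\|d\|^2=(\kappa-1)\delta.\tag{A.1}$$

By (2.4), $\delta=a\|p\|^2+2N[p]+a^{-1}\|q\|^2$. This gives $4N[p]\le\delta$, $\|p\|^2\le\kappa\delta$, and $\|q\|\le a\|d\|$.

For every vector $x$,

$$\langle d-x,x-ad\rangle=\tfrac14(a-1)^2\|d\|^2-\big\|x-\tfrac{a+1}2d\big\|^2.$$

Since $M\bar y=-v-\bar d$, the left side equals $M[y-\bar y]$ for $x=\bar d$. It equals $a^{-1}(a-1)^2N[p]$ for $x=p+q$. Both values are nonnegative, so both vectors lie in the ball with diameter $[d,ad]$. Therefore

$$\|\bar d\|\le\beta\|d\|,\qquad\|p+q\|\le\beta\|d\|,\qquad\|\bar d-p-q\|\le|a-1|\|d\|.\tag{A.2}$$

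This proves the bounds on $\|\bar d\|^2$ and $\|\bar d\|\|q\|$. The same identity gives $4M[y-\bar y]\le a^{-1}(a-1)^2\delta\le s^2\delta$.

A positive semidefinite $X$ satisfies $\|x+Xx\|^2-\|x-Xx\|^2=4X[x]\ge0$. Since $\hat y+M\hat y=p-q$, we obtain

$$\|\hat y-M\hat y\|\le\|p-q\|\le\beta\|d\|,\qquad4M[\hat y]\le\kappa\delta.\tag{A.3}$$

Likewise $\|\bar y-M\bar y\|\le\|u-v\|\le\|u+v\|$. Since $2\bar d=(\bar y-M\bar y)-(u+v)$, we get $\|\bar d\|\le\|u+v\|$. Hence $|\mathcal E(u)|\le V(u)$.

*Part (i).* Put $c=\frac12(a+a^{-1})$, $g=\langle v-au,d\rangle$, and $\gamma=\langle u,q\rangle+\langle v,p\rangle$. Expanding $M[y]=-\langle u+d,v+ad\rangle$ gives

$$\langle v+au,d\rangle=-(M[y]+N[u]+\delta).$$

Substituting $p=d-q/a$ in $\langle u,p\rangle$ and $q=a(d-p)$ in $\langle v,q\rangle$, we find

$$\begin{aligned}2\langle u+v,p+q\rangle&=2\langle u+av,d\rangle+2(1-a^{-1})\langle u,q\rangle+2(1-a)\langle v,p\rangle\\&=2sg-2c(M[y]+N[u]+\delta)-2(c-1)\gamma+2s\{u,p\}_N.\end{aligned}$$

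Also,

$$\|p+q\|^2=c\delta-s\big(a\|p\|^2-a^{-1}\|q\|^2\big)-2(c-1)N[p].$$

Since $V(u')-V(u)=2\theta\langle u+v,p+q\rangle+\theta^2\|p+q\|^2$, it follows that

$$\begin{aligned}\frac{V(u')-V(u)}\theta={}&2sg+2s\{u,p\}_N-\theta s\big(a\|p\|^2-a^{-1}\|q\|^2\big)-2cM[y]-2N[u]-\omega\delta\\&-(c-1)\big(2N[u]+2\gamma+2\theta N[p]+\omega\delta\big).\end{aligned}$$

The last parenthesis is at least $2N[u+p]\ge0$, because $\delta\ge4N[p]$. The third term is at most $\theta|s|\delta$. Finally,

$$\{\bar y,y\}_M=-\langle u+\bar d,v+ad\rangle+\langle v+\bar d,u+d\rangle=g-\mathcal E(u)-(a-1)\langle d,\bar d\rangle.$$

By (A.1) and (A.2), $|(a-1)\langle d,\bar d\rangle|\le(\kappa-1)\delta$. This proves the inequality. If $a=1$, then $s=0$ and $c=1$, so equality holds.

*Part (ii).* Let $v'=Nu'$, $\bar y'=\bar y+\theta\hat y$, and $\bar d'=\bar y'-u'$. Then $M\bar y'=-v'-\bar d'$ and $\mathcal E(u')=\langle v'-u',\bar d'\rangle$. Hence

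$$\begin{aligned}\theta\{\bar y,\hat y\}_M&=-\langle u+\bar d,v'+\bar d'\rangle+\langle v+\bar d,u'+\bar d'\rangle\\&=\mathcal E(u')-\mathcal E(u)-\theta\{u,p\}_N+\theta\langle p-q,\bar d+\bar d'\rangle.\end{aligned}$$

From $\bar d'-\bar d=\theta(\hat y-p)$ we get

$$\bar d+\bar d'=\big(2-\tfrac\theta2\big)\bar d+\tfrac\theta2(\bar d-p-q)+\tfrac\theta2(\hat y-M\hat y).$$

By (A.2) and (A.3), its norm is at most $(2\beta+|a-1|)\|d\|$. Thus $|\langle p-q,\bar d+\bar d'\rangle|\le(3\kappa-1)\delta$ by (A.1), which proves (ii). ∎

### A.2. Proof of Theorem 3.4

We may assume that $\hat\eta_0=0$ and rescale the cycle so that $\sum\alpha_k=\sum\alpha_k^{-1}$. Then $\alpha_k=1+\omega\eta_k+O(\omega^2)$. With $E=(\hat\eta_{j-m})_{j,m}$, we have

$$\Lambda^{\pm1}=I\pm\omega E+O(\omega^2),\qquad\Lambda_{00}=(\Lambda^{-1})_{00}.\tag{A.4}$$

*Part (i).* Fix $\psi_*\in[-\pi/\ell,\pi/\ell]$. By compactness, it suffices to verify Lemma 3.1 for all small $\omega$ and all $\psi$ in a neighborhood of $\psi_*$ that does not depend on $\omega$. All $O$-terms below are uniform on that neighborhood.

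Call a pair $j\ne m$ *resonant* if $z_jz_m=1$ at $\psi_*$. The $z_j$ are distinct, so each index has at most one resonant partner. Let $K$ vanish on the diagonal and on resonant pairs. For the other pairs, put

$$K_{jm}=E_{jm}\frac{t_j-t_m}{t_j+t_m}=E_{jm}\frac{\sin((\psi_m-\psi_j)/2)}{\sin((\psi_m+\psi_j)/2)}.$$

The last expression is continuous near $\psi_*$, including at $\psi=0$. The matrix $K$ is skew-Hermitian.

Since $t_0$ is unbounded near $\psi=0$, we need a second correction. Let $e_0$ be the coordinate vector of index $0$. Let $F$ vanish outside row $0$ and column $0$, with

$$Fe_0=(\Lambda^{-1}-I+\omega E)e_0,\qquad e_0^*F=e_0^*(\Lambda-I-\omega E).$$

By (A.4), these prescriptions agree at the entry $(0,0)$, and $F=O(\omega^2)$. Take $Q=I+\omega K+F$. Then

$$\Lambda Q=I+\omega(E+K)+O(\omega^2),\qquad\Lambda^{-1}Q^*=I-\omega(E+K)+O(\omega^2).$$

In column $0$ we have the exact identities

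$$(\Lambda Q-I)e_0=\omega\Lambda(E+K)e_0,\qquad(\Lambda^{-1}Q^*-I)e_0=-\omega\Lambda^{-1}(E+K)e_0.$$

The numbers $t_j$ with $j\ne0$ are bounded. The vector $t_0(E+K)e_0$ is bounded as well. This is clear if $\psi_*\ne0$. If $\psi_*=0$, the index $0$ has no resonant partner, and the nonzero entries are $2E_{j0}t_jt_0/(t_j+t_0)$.

Multiplying by $\Gamma$ column by column, we therefore obtain, for $\psi\ne0$,

$$\mathcal H(\Lambda Q\Gamma)=\omega\big(\tfrac12I+R\big)+O(\omega^2),\qquad\mathcal H(\Lambda^{-1}Q^*\Gamma)=\omega\big(\tfrac12I-R\big)+O(\omega^2).$$

Here $R=\mathcal H(-i(E+K)\operatorname{diag}(t_j))$, that is,

$$R_{jm}=\tfrac i2\big(E_{jm}(t_j-t_m)-K_{jm}(t_j+t_m)\big).$$

By the choice of $K$, this vanishes except on resonant pairs.

Label a resonant pair so that, at $\psi_*$, we have $z_j=\bar z_m=e^{ix}$ with $0<x<\pi$. Then $e^{2ix}=e^{2\pi i(j-m)/\ell}$. Hence $x=\pi f/\ell$, where $1\le f\le\ell-1$ and $f\equiv j-m\pmod\ell$. So at $\psi_*$,

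$$|R_{jm}|=|\hat\eta_f|\cot\frac{\pi f}{2\ell}\le\tfrac12\Phi(\eta).$$

The resonant pairs are disjoint. Thus $\|R\|$ stays below a constant smaller than $1/2$ near $\psi_*$, and (3.1) holds for small $\omega$. By continuity, $X,Y\ge0$ also at $\psi=0$.

Finally, $Q$ and $\Lambda Q\Lambda^{-1}$ equal $I+O(\omega)$. Hence $\mathcal H(Q)>0$ and $Z>0$ for small $\omega$, and Lemma 3.1 applies.

*Part (ii).* Choose $f$ attaining the maximum in $\Phi(\eta)$. Put $x=\pi f/\ell$ and $2\phi=x+\frac\omega2\sin x$. Let

$$U=\cos x\,I+\sin x\,J_1,\qquad\Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Since $J_{\alpha_k}=J_1+\omega\eta_k\Omega+O(\omega^2)$, we have

$$\hat T_{\alpha_k}=U\Big[I+\omega\Big(-\frac{1-\cos x}2I+\eta_k\sin x\,U^{-1}\Omega\Big)\Big]+O(\omega^2).$$

Now $U^\ell=(-1)^fI$ and $\Omega U=U^{-1}\Omega$. Hence $(-1)^f\hat{\mathcal P}=I+\omega G+O(\omega^2)$, where

$$G=-\frac\ell2(1-\cos x)I+\sin x\sum_{k=0}^{\ell-1}\eta_kU^{-2k-1}\Omega.$$

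The sum is $\ell|\hat\eta_f|$ times a reflection. Thus $G$ has the eigenvalue

$$\ell\Big(|\hat\eta_f|\sin x-\frac{1-\cos x}2\Big)=\frac\ell2(1-\cos x)\big(\Phi(\eta)-1\big)>0.$$

So $\rho(\hat{\mathcal P})>1$ for small $\omega$, and Lemma 3.2 applies. ∎

### A.3. Proof of Theorem 3.5

*Part (i).* Take $m$ shifts equal to $e^\varepsilon$ followed by $m$ shifts equal to $e^{-\varepsilon}$, where $\sinh\varepsilon=\nu/(\theta m)$. For $m\ge1/\theta$, the discrepancy relative to $\alpha=1$ is $\nu$.

Write $\frac\omega2+\frac\theta2e^{2i\phi}=re^{i\gamma}$, so that $\hat T_\alpha=r(\cos\gamma\,I+\sin\gamma\,J_\alpha)$. Since $\gamma=\theta\phi+O(\phi^3)$, for large $m$ we can choose $\phi\sim\pi/(2\theta m)$ with $m\gamma=\pi/2$. Then

$$\hat{\mathcal P}=r^{2m}J_{e^{-\varepsilon}}J_{e^\varepsilon}=-r^{2m}\operatorname{diag}(e^{2\varepsilon},e^{-2\varepsilon}).$$

As $m\to\infty$,

$$m\log\rho(\hat{\mathcal P})=2m\varepsilon+m^2\log(1-\theta\omega\sin^2\phi)\longrightarrow\frac2\theta\Big(\nu-\frac{\pi^2\omega}8\Big)>0.$$

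Lemma 3.2 completes the proof.

*Part (ii).* For $\omega=0$ and $x=2\phi$,

$$\hat T_\alpha=e^{ix}\Pi_\alpha+e^{-ix}\overline{\Pi_\alpha},\qquad\Pi_\alpha=\frac12\begin{pmatrix}1\\-i\alpha\end{pmatrix}\begin{pmatrix}1&i/\alpha\end{pmatrix}.$$

Hence $t(x)=\operatorname{tr}\hat{\mathcal P}$ is a real trigonometric polynomial of degree $\ell$. Its coefficients at $e^{\pm i\ell x}$ both equal

$$C=\prod_{k=0}^{\ell-1}\frac{\alpha_k+\alpha_{k+1}}{2\sqrt{\alpha_k\alpha_{k+1}}}.$$

For a nonconstant cycle, $C>1$. Since

$$\frac1{2\ell}\sum_{j=0}^{2\ell-1}(-1)^jt(\pi j/\ell)=2C,$$

we have $|t(x)|>2$ for some $x$. There $\rho(\hat{\mathcal P})>1$, and Lemma 3.2 applies.

*Part (iii).* The case $\omega=0$ follows from the proof of (ii) and the second claim of Lemma 3.2. Let $\omega>0$. For real $t$, take

$$M=\operatorname{diag}(L^{-1},L),\qquad N=\begin{pmatrix}it&-1\\1&i\end{pmatrix}.$$

These are the HS parts of a positive definite matrix. As $L\to\infty$, the error recurrence tends to

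$$(\alpha_kI+N)(u_{k+1}-u_k)=-\theta\begin{pmatrix}it&-1\\0&\alpha_k\end{pmatrix}u_k.\tag{A.5}$$

By continuity, it suffices to find $t$ for which the period matrix of (A.5) has spectral radius above one.

At $t=0$, each step is upper triangular with diagonal $(1,1-r_k)$, where

$$\frac1{r_k}=\frac{1+i\alpha_k\beta_k}\theta,\qquad\beta_k=\frac1{1+\alpha_k^2}.$$

Since $\operatorname{Re}(1/r_k)=1/\theta>1/2$, we have $|1-r_k|<1$. So $1$ is a simple eigenvalue of the period matrix. It continues analytically to an eigenvalue $\lambda(t)$, with a solution of (A.5) of the form

$$u_k=\begin{pmatrix}1\\0\end{pmatrix}+it\begin{pmatrix}f_k\\g_k\end{pmatrix}+O(t^2),\qquad u_\ell=\lambda(t)u_0.$$

Write $\Delta f_k=f_{k+1}-f_k$, and similarly for $g$. Then $g_\ell=g_0$ and $\lambda'(0)=i\sum_{k=0}^{\ell-1}\Delta f_k$. The terms of order $t$ in (A.5) are

$$\alpha_k\Delta f_k-\Delta g_k=-\theta(1-g_k),\qquad\Delta f_k+(\alpha_k+i)\Delta g_k=-\theta\alpha_kg_k.$$

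Solving them gives

$$\Delta f_k=-\beta_k(\theta\alpha_k+i\Delta g_k),\qquad\beta_k=g_k+\Delta g_k/r_k.$$

The numbers $\beta_k$ are real, and $2\operatorname{Re}(g_k\overline{\Delta g_k})=|g_{k+1}|^2-|g_k|^2-|\Delta g_k|^2$. Summing over a period, we obtain

$$\operatorname{Re}\lambda'(0)=\sum_k\operatorname{Re}\big(\beta_k\overline{\Delta g_k}\big)=\Big(\frac1\theta-\frac12\Big)\sum_k|\Delta g_k|^2.$$

If every $\Delta g_k$ vanished, then $\beta_k=g_k$ would be constant, and so would the cycle. Hence $\operatorname{Re}\lambda'(0)>0$, and $|\lambda(t)|>1$ for small $t>0$. ∎
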